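# A Short Proof of Near-Minimax Subsampling for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of a theorem of Wang and Singh on fixed-design Gaussian linear regression from $k$ measurements, with repetitions allowed. The theorem says that, for a sufficiently large budget $k$, the best of a few i.i.d. samples from the relaxed A-optimal design is minimax optimal up to a factor $1+\epsilon$. Our proof replaces matrix concentration by one induction based on the Cauchy–Schwarz inequality. It needs only $k\ge 8\epsilon^{-1}L\log(2k)$, where $L$ is the largest leverage under the relaxed design, in place of the original budget of order $\epsilon^{-2}$. For the unchanged algorithm, the guarantee holds with high probability over the sample. With one deterministic candidate added, it also holds in expectation.

## 1. Introduction

Consider the linear model

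$$y=X\beta+\xi,\qquad \xi\sim\mathcal N_n(0,\sigma^2I),\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is fixed, has full column rank, and has rows $x_1,\dots,x_n$. If only $k$ responses can be measured, one must choose the rows at which to measure them. This is a classical problem of experimental design (Pukelsheim, 1993). Wang & Singh (2016, Theorem 3.1) showed that, for large enough $k$, it is nearly minimax optimal to sample rows independently from the solution of a convex program.

The standard analysis of such samplers approximates the whole spectrum of the sampled Gram matrix. Wang et al. (2017) take this route for variants of the algorithm, following Spielman & Srivastava (2011). The difficulty is then contained in a matrix concentration theorem, which rests on the noncommutative Khintchine inequality or on trace inequalities for the matrix exponential (Rudelson, 1999; Tropp, 2012). Volume sampling gives the minimax bounds alone under a smaller budget, $k\ge p+p/\epsilon$ (Nikolov et al., 2018). It draws the rows dependently, however, so it does not prove the assertion about independent sampling.

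In this paper we analyze independent sampling directly. We add the identity to the whitened Gram matrix and bound the expected inverse by a scalar recursion. The identity is then removed by a deterministic inequality, and Markov's inequality finishes the argument.

The closest earlier argument is that of Cohen et al. (2014, Lemma 3.1), who also bound an expected inverse by induction over samples. They require each sample to be small relative to the initial matrix. Mourtada & Rosasco (2022) avoid matrix concentration for ridge regression by exchangeability, and their bound is likewise tight only when the ridge exceeds the squared norm of a sample. We need a ridge that can be much smaller than one sample, since otherwise we could not remove it cheaply. Our induction step comes from Kalman filtering with random observations, where the optimal update is compared with one that uses a prescribed gain (Sinopoli et al., 2004; see also Gupta et al., 2006). What we add is a gain for which the recursion becomes scalar, the resulting estimate in Lemma 4.1, and its use to prove the theorem.

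## 2. The minimax framework

We use the model of Wang & Singh (2016).

**Definition 2.1** (Subsampling model). *Let $p\le k\le n$. An algorithm in $\mathcal A(k)$ uses $X$, and possibly internal randomness, to choose a multiset $S$ of $k$ row indices. It then receives $X_S\beta+\xi$, with fresh noise $\xi\sim\mathcal N_k(0,\sigma^2I)$, and returns an estimate $\hat\beta$.*

The quantity of interest is

$$\mathcal R_k=\inf_{A\in\mathcal A(k)}\ \sup_{\beta\in\mathbb R^p}\ \mathbb E\|\hat\beta-\beta\|_2^2,\tag{2}$$

where $\mathbb E$ averages over both the noise and the internal randomness. Throughout, $\preceq$ is the positive semidefinite order, $\log$ is the natural logarithm, and $\operatorname{tr}(M^{-1})=\infty$ for singular $M$.

## 3. Near-optimal subsampling

**The convex relaxation** Let $\pi^*$ attain

$$f_{\rm opt}=\min\Big\{\operatorname{tr}\big((X^\top\mathrm{diag}(\pi)X)^{-1}\big):\ \pi\ge0,\ \textstyle\sum_i\pi_i\le1\Big\}.\tag{3}$$

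Scaling $\pi$ up decreases the objective, so $\pi^*$ is a probability vector. Put

$$\Sigma^*=\sum_i\pi_i^*x_ix_i^\top,\qquad L=\max_i\,x_i^\top(\Sigma^*)^{-1}x_i .$$

**The approximation ratio** For a multiset $S$ of size $k$, define

$$\rho(S)=\frac{k\operatorname{tr}\big((X_S^\top X_S)^{-1}\big)}{f_{\rm opt}}.$$

The empirical frequencies of $S$ are feasible in (3), so

$$\rho(S)\ge1\quad\text{for every }S.\tag{4}$$

When $\rho(S)$ is finite, ordinary least squares (OLS) on $S$ has risk exactly $\rho(S)\,\sigma^2f_{\rm opt}/k$ for every $\beta$.

**The subsampling algorithm** Draw independent multisets $S_1,\dots,S_T$, each made of $k$ i.i.d. indices from $\pi^*$. Keep the multiset $\hat S$ with the smallest $\rho$ and run OLS on it. Wang and Singh take $T=\Theta(\log n)$.

Their claim that this algorithm attains the upper bound needs one clarification. For $p\ge2$ and fixed $T$, there is a positive probability that every draw is the same row. The worst-case risk averaged over $\hat S$ is then infinite for any estimator, by (7) below. For the unchanged algorithm, the claim must therefore be read as holding with high probability over $\hat S$, which is the convention of Wang et al. (2017). We prove this form, and also the averaged form for a slightly modified algorithm.

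**Theorem 3.1.** *Let $X$ have full column rank, let $p\le k\le n$, and let $\epsilon\in(0,1/2)$. Suppose*

$$k\ge8\epsilon^{-1}L\log(2k).\tag{5}$$

*(a) The minimax risk satisfies*

$$\frac{\sigma^2}{k}f_{\rm opt}\ \le\ \mathcal R_k\ \le\ \frac{(1+\epsilon)\sigma^2}{k}f_{\rm opt}.$$

*(b) With probability at least $1-2^{-T}$, the algorithm selects $\hat S$ such that*

$$\sup_\beta\mathbb E\big[\|\hat\beta-\beta\|_2^2\,\big|\,\hat S\big]\le\frac{(1+\epsilon)\sigma^2}{k}f_{\rm opt}.$$

*(c) If $T\ge1+\log_2n$ and the deterministic candidate $S_0$ of Section 4 is added to $S_1,\dots,S_T$, the same bound holds without conditioning on $\hat S$.*

*Given $\pi^*$, both versions use $\mathrm{poly}(n,T)$ arithmetic operations.*

The original hypothesis is $\|x_i\|_2\le B$ for all $i$ and

$$k\ge C\epsilon^{-2}B^2\|(\Sigma^*)^{-1}\|_2\log(n/\epsilon)$$

for a sufficiently large constant $C$. It implies (5) as soon as $C\ge4$, because $L\le B^2\|(\Sigma^*)^{-1}\|_2$, $1/\epsilon>2$ and $n\ge k$. As in the original, the convex program (3) is solved by standard methods in polynomial time. Remark 4.2 shows that a solver accurate to $\mathrm{poly}(\epsilon,1/p)$ suffices, which gives total time $\mathrm{poly}(n,\log(1/\epsilon))$ for $T=\Theta(\log n)$.

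## 4. Proofs

**Lemma 4.1.** *Let $z_1,\dots,z_k\in\mathbb R^p$ be independent, with $\mathbb Ez_jz_j^\top=I$ and $\|z_j\|_2^2\le L$. If $k>L\log k$, then*

$$\mathbb E\Big(I+\sum_{j=1}^kz_jz_j^\top\Big)^{-1}\preceq\frac{I}{k-L\log k}.$$

*Proof.* Let $R_t=(I+\sum_{j\le t}z_jz_j^\top)^{-1}$, and define

$$b_0=1,\qquad \eta_t=\frac1{b_t+L},\qquad b_{t+1}=\frac{b_t}{1-\eta_t}.$$

We show by induction that $\mathbb ER_t\preceq I/b_t$. This is clear for $t=0$.

Fix a unit vector $v$. Write $z=z_{t+1}$ and split $v=w+sz$ with $s=\eta_tz^\top v$. For $u=R_{t+1}v$, the Cauchy–Schwarz inequality gives

$$(v^\top u)^2=(w^\top u+s\,z^\top u)^2\le\big(w^\top R_tw+s^2\big)\big(u^\top R_t^{-1}u+(z^\top u)^2\big).$$

The last factor equals $u^\top R_{t+1}^{-1}u=v^\top u>0$. Hence

$$v^\top R_{t+1}v\le w^\top R_tw+s^2.$$

The vector $w$ depends only on $z$, so it is independent of $R_t$. Also $\mathbb Es^2=\eta_t^2$ and $\mathbb E\|w\|_2^2\le1-2\eta_t+L\eta_t^2$. By the induction hypothesis,

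$$\mathbb E\,v^\top R_{t+1}v\le\frac{1-2\eta_t+(L+b_t)\eta_t^2}{b_t}=\frac{1-\eta_t}{b_t}=\frac1{b_{t+1}}.$$

It remains to bound $b_k$. At each step, $b_t$ grows by at least $\eta_tb_t$, and $\log b_t$ grows by $-\log(1-\eta_t)\ge\eta_t$. So $b_t+L\log b_t$ grows by at least $\eta_t(b_t+L)=1$, and $b_k+L\log b_k\ge k$. Therefore either $b_k>k$, or $b_k\ge k-L\log b_k\ge k-L\log k$. ∎

**The upper bound and part (b)** Let $S=\{i_1,\dots,i_k\}$ be one sample from $\pi^*$. The vectors $z_j=(\Sigma^*)^{-1/2}x_{i_j}$ satisfy the hypotheses of Lemma 4.1, and $p=\mathbb E\|z_j\|_2^2\le L$. Put

$$G=\sum_jz_jz_j^\top,\qquad R=(I+G)^{-1},\qquad r=\operatorname{tr}R.$$

Since $R\preceq rI$, we have $G=R^{-1}-I\succeq(1-r)R^{-1}$. If $r<1$, then $G$ is invertible and $(1-r)G^{-1}\preceq R$. As $\operatorname{tr}((X_S^\top X_S)^{-1})=\operatorname{tr}((\Sigma^*)^{-1}G^{-1})$, it follows that

$$\min\{\rho(S),2\}\le(1-r)\rho(S)+2r\le\frac{k\operatorname{tr}\big((\Sigma^*)^{-1}R\big)}{f_{\rm opt}}+2r.$$

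The inequality between the two outer terms also holds, trivially, when $r\ge1$. Taking expectations and applying Lemma 4.1 gives

$$\mathbb E\min\{\rho(S),2\}\le\frac{k+2p}{k-L\log k}\le1+\frac{2\epsilon}5\le 1+\frac\epsilon2.\tag{6}$$

The second inequality uses (5), which gives $2p+L\log k\le3L\log(2k)\le3\epsilon k/8$ and $k-L\log k\ge15k/16$.

By (4), the variable $\min\{\rho(S),2\}-1$ is nonnegative. Markov's inequality now yields $\Pr[\rho(S)>1+\epsilon]\le1/2$, and independence of the $T$ rounds proves (b). In particular, some fixed multiset has $\rho\le1+\epsilon$. OLS on that multiset gives the upper bound in (a). ∎

**The lower bound** This is the usual Bayesian argument. Fix an algorithm and draw $\beta\sim\mathcal N_p(0,\sigma^2\tau^{-1}I)$, independently of the algorithm's choice of $S$. Given $S$ and the responses, $\beta$ has covariance $\sigma^2(X_S^\top X_S+\tau I)^{-1}$. The posterior mean minimizes squared error, so the worst-case risk is at least $\sigma^2\,\mathbb E\operatorname{tr}((X_S^\top X_S+\tau I)^{-1})$. The law of $S$ does not depend on $\tau$. Letting $\tau\downarrow0$, monotone convergence and (4) give

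$$\sup_\beta\mathbb E\|\hat\beta-\beta\|_2^2\ \ge\ \frac{\sigma^2f_{\rm opt}}k\,\mathbb E\rho(S)\ \ge\ \frac{\sigma^2f_{\rm opt}}k.\tag{7}$$

This completes (a). ∎

**The averaged guarantee, part (c)** We only need a crude candidate with $\rho(S_0)\le n^2$. Greedy removal (Avron & Boutsidis, 2013) supplies one, and we recall the argument.

Suppose $m>p$ rows remain, with invertible Gram matrix $M$. Put $a_i=\|M^{-1}x_i\|_2^2$ and $d_i=1-x_i^\top M^{-1}x_i\ge0$. Over the remaining rows, $\sum a_i=\operatorname{tr}M^{-1}$ and $\sum d_i=m-p$. So some row has $d_i>0$ and $a_i/d_i\le\operatorname{tr}(M^{-1})/(m-p)$. By the Sherman–Morrison formula, deleting this row increases $\operatorname{tr}M^{-1}$ by exactly $a_i/d_i$, hence by a factor of at most $(m-p+1)/(m-p)$.

Start from all $n$ rows and delete until $k$ remain, calling the result $S_0$. The factors telescope to at most $n$. Since $X^\top X\succeq\Sigma^*$, the initial trace is at most $f_{\rm opt}$. Thus $\rho(S_0)\le kn\le n^2$.

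By (6) and Markov's inequality, $\Pr[\rho(S_j)>2]\le\epsilon/2\le1/4$ for each $j\ge1$. If some sampled candidate has ratio at most 2, then $\rho(\hat S)\le\min\{\rho(S_1),2\}$. Otherwise $\rho(\hat S)\le n^2$. For $T\ge1+\log_2n$, we obtain

$$\mathbb E\rho(\hat S)\le1+\frac\epsilon2+n^2\cdot\frac\epsilon2\cdot4^{1-T}\le1+\epsilon,$$

which is (c). Both versions perform $kT$ draws and polynomially many operations on $p\times p$ matrices, with $p\le k\le n$. This gives the stated running time. ∎

**Remark 4.2** (Inexact optimization). Assume the original hypothesis with $C\ge8$. Then the algorithm may use any probability vector $\pi$ whose objective in (3) is at most $(1+\gamma)f_{\rm opt}$, where $\gamma=\epsilon/(12p)$.

To see this, write $\Sigma=X^\top\mathrm{diag}(\pi)X$, $H=\Sigma^{-1}$ and $H_*=(\Sigma^*)^{-1}$. First-order optimality of $\pi^*$ gives $\operatorname{tr}(H_*\Sigma H_*)\le\operatorname{tr}H_*$. Hence

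$$\frac{\|H-H_*\|_2^2}{\|H\|_2}\le\operatorname{tr}\big((H-H_*)\Sigma(H-H_*)\big)\le\operatorname{tr}H-\operatorname{tr}H_*\le\tfrac12\|H_*\|_2 .$$

If $\|H\|_2>2\|H_*\|_2$, the left side would exceed $\|H\|_2/4>\|H_*\|_2/2$. So $\|H\|_2\le2\|H_*\|_2$, and (5) holds with $L$ computed from $\Sigma$. The proof of (6), with $\Sigma$ in place of $\Sigma^*$, now gives

$$\mathbb E\min\{\rho(S),2\}\le(1+\gamma)(1+2\epsilon/5)\le1+\epsilon/2.$$

This is the only bound on the sample that parts (b) and (c) use.
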